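# One Redundant Encoding Lets the (1+1) EA Find Maximum Matchings in Polynomial Time with High Probability

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study whether neutrality can help an evolutionary algorithm on classical combinatorial problems. With one bit per edge, the (1+1) EA needs exponential expected time to find maximum matchings in some graphs. We construct a redundant encoding under which the unmodified (1+1) EA, started uniformly at random, finds a maximum matching of every graph in polynomial time with high probability. The encoding is computable in polynomial time and depends only on the number of edges and the desired error probability. If the decoder may take exponential time, polynomially many fitness evaluations suffice even for maximum clique. Neutral moves are indispensable for this. If offspring of equal fitness are rejected and the penalty for infeasible solutions does not depend on the graph, then under every encoding the search for a maximum matching takes $2^{\Omega(n^{1/7})}$ steps with high probability on some multigraph with $n$ edges.**

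## I. INTRODUCTION

Under a redundant encoding many genotypes represent the same solution, so an evolutionary algorithm can move without changing its fitness. The value of such neutral moves is disputed. Toussaint and Igel [24] argue that they let the search distribution adapt. Knowles and Watson [20] found that a tuned mutation rate does as well as random redundancy. Correia and Fonseca [11] ask whether observed gains come from neutrality itself or only from the larger neighborhoods that accompany it.

Doerr, Gnewuch, Hebbinghaus, and Neumann [12] began the runtime analysis of this question. They showed that a layer of constant fitness gives an exponential speed-up on a constructed function, and asked whether neutrality provably helps on a combinatorial optimization problem. Later work analyzes majority encodings [13] and shows that expressive encodings can realize arbitrary offspring distributions, with large speed-ups on constructed benchmarks [23]. Positive results for combinatorial problems, such as [17, 19], use decoders that read the instance. A general theory has to exclude this, since such a decoder could simply output an optimum. Our encodings are fixed before the instance is chosen and have no access to it or to fitness values.

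Maximum matching is a natural test. Giel and Wegener [16] proved that the (1+1) EA with the direct encoding has exponential expected optimization time on some bipartite graphs. We show that a change of encoding alone removes all hard instances. One polynomial-time encoding makes the (1+1) EA succeed in polynomial time with high probability on all graphs with $n$ edges, however the edges are numbered and whichever negative values are given to non-matchings. The same holds for maximum independent sets of bipartite graphs. With an exponential-time decoder, polynomially many evaluations suffice for independent sets and cliques in all graphs.

We also prove that this speed-up needs neutral moves. If offspring of equal fitness are rejected and the penalty does not depend on the graph, no encoding avoids exponential time for matchings in multigraphs, however powerful its decoder. Jansen and Wegener [18] separated the two selection rules on constructed functions under the direct encoding. Our separation holds on a classical problem and against all encodings.

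An algorithm with memory can learn a graph by evaluating all sets of size two [14]. The (1+1) EA cannot in general imitate this. A uniformly distributed genotype stays uniform under neutral drift, as observed in [12], and consequently it gains only logarithmically many bits of information per improvement. Our construction therefore computes with neutral bits that remain random.

Several ideas are borrowed. Computation by a random walk along a reversible program is due to Bennett [4], and Feldman [15] simulates algorithms by evolution with specially designed mutation operators. Computing with a memory full of arbitrary data is known as catalytic computation [7]; see [1, 8] for catalytic matching algorithms. We use the interpolation method of Cook and Mertz [9], which is related to instance hiding [3]. A further obstacle is that a rejected mutation leaves no trace in the genotype. We overcome it by combining Berkowitz's simulation of negation by counting [5] with a race that lets the random walk find the correct count. Our polynomials have large degree, and the encodings are not meant for practical use.

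Section II introduces the model and some tools. Section III gives a general theorem on what neutral drift can compute, and Section IV applies it to cliques and matchings. Section V contains the lower bound. We end with conclusions and open problems.

## II. ALGORITHMS AND ENCODINGS

We maximize functions $f:\{0,1\}^n\to\mathbb R$ and identify bit strings with subsets of $[n]=\{1,\dots,n\}$, where $n\ge2$. An *encoding* of length $m$ is a surjective map $g:\{0,1\}^m\to\{0,1\}^n$ from genotypes to phenotypes. The algorithm works on $f^*:=f\circ g$.

*Algorithm 1:* (1+1) EA

1) Choose $u\in\{0,1\}^m$ uniformly at random.
2) Repeat
   - Obtain $u'$ from $u$ by flipping the bits independently with probability $1/m$.
   - Replace $u$ by $u'$ if $f^*(u')\ge f^*(u)$.

The *strict* (1+1) EA uses $>$ in place of $\ge$. The optimization time is the number of evaluations until an optimal phenotype is evaluated.

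Let $C$ be a graph on $[n]$, called the *conflict graph*, and let $\alpha(C)$ be its independence number. A *packing function* for $C$ is any $f$ with
$$f(x)=|x|\ \text{ if $x$ is independent in $C$},\qquad f(x)<0\ \text{ otherwise}.$$
Complementing the graph gives maximum clique, and complementing the phenotype gives minimum vertex cover. If $C$ is the line graph of a loopless multigraph with edges $1,\dots,n$, we call $f$ a *matching function*. The fitness function of [16] is an example.

The first lemma is a simple extension of the uniformity argument in [12]. It serves only to explain the difficulty.

*Lemma 1:* For every $f$, $g$, and genotype $u$, the probability that the (1+1) EA is at $u$ after $t$ iterations and has made at most $k$ strict improvements is at most $(t+1)^k2^{-m}$.

*Proof:* Write the transition matrix as $M_0+M_1$, where $M_1$ contains the strict improvements. The matrix $M_0$ is symmetric, and $M_1$ is bounded entrywise by the doubly stochastic mutation matrix. So both have column sums at most $1$. Multiplying the uniform distribution by any product of them leaves all entries at most $2^{-m}$. At most $(t+1)^k$ products of length $t$ contain $M_1$ at most $k$ times. ∎

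With a constant penalty, a packing function permits at most $n+1$ improvements. In polynomial time the genotype thus acquires $O(n\log n)$ bits of information, whereas a random conflict graph has $\binom n2$.

The next three lemmas collect known tools.

*Lemma 2:* Consider the simple random walk from a vertex $u$ of a connected graph with at most $K$ vertices. Let $A$ and $Z$ be disjoint non-empty vertex sets not containing $u$.

(i) The expected time to hit $A$ is at most $K^3$.

(ii) Suppose that $u$ has distance at most $D$ from $A$ and is separated from $Z$ by each of $\Lambda$ disjoint sets of at most $c$ edges. Then $Z$ is hit before $A$ with probability at most $cD/\Lambda$.

*Proof:* We use standard facts on effective resistance [22, Ch. 2]. Part (i) follows from the commute time identity. An excursion from $u$ meets a set $Y$ with probability $1/(\deg(u)\,\mathrm{Res}(u,Y))$. Hence the first excursion that meets $A\cup Z$ meets $Z$ with probability at most $\mathrm{Res}(u,A)/\mathrm{Res}(u,Z)$. The numerator is at most $D$. The denominator is at least $\Lambda/c$ by the Nash-Williams inequality. ∎

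*Lemma 3 (cf. [3, 9]):* Let $\mathbb F$ be a field of characteristic two with $Q$ elements. Let $P$ be a polynomial over $\mathbb F$ in $N$ variables of total degree at most $Q-2$. Then for all $a,r\in\mathbb F^N$,
$$\sum_{\lambda\ne0}P\big(\lambda^{-1}(r+\lambda a)\big)=P(a).$$

*Proof:* The left side is $\sum_{\omega\ne0}P(a+\omega r)$. As a polynomial in $\omega$, the summand has constant term $P(a)$ and degree at most $Q-2$. We have $\sum_{\omega\ne0}\omega^k=0$ for $1\le k\le Q-2$, and $Q-1$ is odd. ∎

A *network* is a graph with a source and a sink in which some other vertices, the *gates*, carry labels from $[N]$. Given $a\in\{0,1\}^N$, a gate with label $i$ is *closed* if $a_i=0$. The network *conducts* if some undirected path from the source to the sink avoids all closed gates.

*Lemma 4 (cf. [5]):* For $i\in[N]$, $0\le\mu\le N$, and $b\in\{0,1\}$, one can construct in time polynomial in $N$ a network $\mathcal N^b_{i,\mu}$ with the following property. Let $a$ have exactly $\tau$ ones. If $\mu\ge\tau$, the network conducts only if $a_i=b$. If $\mu=\tau$, it conducts if and only if $a_i=b$.

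*Proof:* Let $\mathcal N^1_{i,\mu}$ be a path through one gate with label $i$. For $b=0$ it suffices to find a network that conducts exactly when $\sum_{k\ne i}a_k\ge\mu$. Sorting networks of depth $O(\log N)$ can be constructed in polynomial time [2]. Unfolding one gives a monotone formula of polynomial size for this condition. Replace variables by paths through one gate, AND by series composition, and OR by parallel composition. For $\mu=0$ use a single edge, and for $\mu=N$ use no edge. ∎

## III. ANALYSIS OF NEUTRAL DRIFT

We show that on each fitness level the (1+1) EA can test polynomially many points for ties and retain any logarithmic-size function of all the outcomes, provided that none of the tested points is better than the current one.

A *plan* consists of a field $\mathbb F$ of characteristic two with $Q$ elements, positive integers $N,J,R$, and the following data:

- two phenotypes $x^0$ and $x^\perp$;
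- for every *history* $h=(w_0,\dots,w_j)\in\mathbb F^{j+1}$ with $0\le j\le J$, a phenotype $x(h)$ and *probes* $y_1(h),\dots,y_N(h)\in\{0,1\}^n$;
- for every history $h$ and *seed* $\rho\in\mathbb F^R$, a polynomial $P_{h,\rho}$ over $\mathbb F$ in $N$ variables of total degree at most $Q-2$.

Its *size* is $n+Q+N+J+R$. A family of plans is *efficient* if all these phenotypes, and the values of $P_{h,\rho}$ on $\mathbb F^N$, can be computed in time polynomial in the size.

Given $f$, define $a(h)\in\{0,1\}^N$ by letting $a_i(h)=1$ exactly if $f(y_i(h))=f(x(h))$. A *run* with seed $\rho$ starts with any $w_0$ such that $f(x(w_0))>f(x^0)$, and continues with
$$h_j:=(w_0,\dots,w_j),\qquad w_{j+1}:=P_{h_j,\rho}(a(h_j)).$$
It is *successful* if $x(h_{j^*})$ is optimal for some $j^*\le J$ and
$$f(y_i(h_j))\le f(x(h_j))<f(x(h_{j+1}))\qquad\text{for all } j<j^*,\ i\in[N].$$
The plan *solves $f$ with error $\eta$* if the following conditions hold.

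(P1) $f(x^\perp)<f(x^0)$.

(P2) $f(x(w))\ne f(x^0)$ for all $w\in\mathbb F$, and $f(x(w))>f(x^0)$ for some $w$.

(P3) For all but an $\eta$-fraction of the seeds, all runs are successful.

*Theorem 5:* For every plan and $0<\delta<1$ there are an encoding $g$ of length $m$ and a number $T$, with $m$ and $T$ polynomial in $1/\delta$ and the size of the plan, such that the following holds. If the plan solves $f$ with error $\eta$, the optimization time of the (1+1) EA on $f\circ g$ is at most $T$ with probability at least $1-\eta-\delta$. The same holds with $\eta=0$ whenever $x^0$ or $x^\perp$ is optimal. For efficient plans, $g$ is computable in polynomial time.

We turn the plan into a graph, embed this graph into the genotype space, and analyze the resulting random walk. In this section, "polynomial" refers to $1/\delta$ and the size of the plan. By lengthening the seed we may assume $R\ge n$.

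### A. The configuration graph

Let $W$ bound the number of vertices of the networks in Lemma 4, and put
$$S:=(Q-1)N,\qquad D:=6(SW+3),\qquad \Lambda:=\lceil 405\,DJ/\delta\rceil .$$

A *tape* is a vector $z=(\rho,w_0,\dots,w_J,r)$ of cells over $\mathbb F$, where $r\in\mathbb F^N$ is scratch space. The vertices of the graph $\Gamma$ are pairs $(q,z)$ of a *control state* and a tape. Each control state belongs to a phase $j\in\{0,\dots,J\}$. In phase $j$ we write $h=(w_0,\dots,w_j)$. The phenotype of a vertex is $y_i(h)$ if it is a gate with label $i$, and $x(h)$ otherwise.

List $\mathbb F$ as $0=\lambda_0,\lambda_1,\dots,\lambda_{Q-1}$. Write $t\in[S]$ as $(k-1)N+i$ with $i\in[N]$, and set $i(t):=i$. For $b\in\{0,1\}$, the map $\pi^b_{j,t}$ acts on pairs $(s,z)$ with $s\in\mathbb F$ in two steps:

1) Add $b(\lambda_k-\lambda_{k-1})$ to $r_i$.
2) If $i=N$, add $P_{h,\rho}(\lambda_k^{-1}r)$ to $s$.

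Both steps are invertible, so $\pi^b_{j,t}$ is a bijection. For every tape $z$, the graph $\Gamma$ has the following parts.

- *Lines.* For each phase $j$ there is a path through the vertices $(\mathrm{line}(j,t),z)$, $0\le t\le(N+1)\Lambda$. The vertex with $t=0$ is an *entry*. The vertex with $t=(N+1-\mu)\Lambda$ is *junction* $\mu$, for $0\le\mu\le N$. From the entry, the junctions are met in decreasing order.
- *Branches.* For $j<J$, an edge leads from junction $\mu$ to $(\mathrm{main}(j,\mu,0,0),z)$. For all $t\in[S]$, $s\in\mathbb F$, and $b\in\{0,1\}$ there is a copy of $\mathcal N^b_{i(t),\mu}$ with source $(\mathrm{main}(j,\mu,t-1,s),z)$. Its other vertices have tape $z$ and new control states, indexed by $(j,\mu,t,s,b)$ and the vertex of the network. An edge leads from its sink to $(\mathrm{main}(j,\mu,t,s'),z')$, where $(s',z')=\pi^b_{j,t}(s,z)$.
- *Exits.* An edge leads from $(\mathrm{main}(j,\mu,S,s),z)$ to $(\mathrm{line}(j+1,0),z')$, where $z'$ is $z$ with $w_{j+1}$ overwritten by $s$.

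Edges within lines and networks get a fixed orientation. Orientations are used only for naming, and paths may ignore them. There are polynomially many control states and each edge changes at most one cell, so all degrees are polynomial.

*Lemma 6:* Consider a successful run with seed $\rho$, an index $j<j^*$, and a tape $z$ containing $\rho$ and $h_j$. Let $a=a(h_j)$ have $\tau$ ones. Let $X$ be the set of vertices reachable from $(\mathrm{line}(j,0),z)$ within phase $j$ without using a closed gate or junction $\tau-1$. Then there is an entry $v^+$ of phase $j+1$, whose tape contains $\rho$ and $h_{j+1}$, such that:

(i) $X$ has polynomial size, and all its vertices have fitness $f(x(h_j))$.

(ii) Every neighbor of $X$ outside $X$ has smaller fitness, except for $v^+$ and, if $\tau>0$, junction $\tau-1$ with tape $z$.

(iii) A path in $X\cup\{v^+\}$ with at most $SW+3$ vertices joins junction $\tau$ to $v^+$.

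*Proof:* No edge within a phase changes the seed or the history. Hence all vertices of $X$ have fitness $f(x(h_j))$, and the adjacent closed gates are worse. For $j>0$, the neighbors of the entry in phase $j-1$ have phenotype $x(h_{j-1})$ and are also worse.

Put $(s_0,z_0):=(0,z)$ and
$$(s_t,z_t):=\pi_{j,t}^{a_{i(t)}}(s_{t-1},z_{t-1}).$$
If $r$ is the initial scratch content, its content after $kN$ steps is $r+\lambda_ka$. Lemma 3 therefore gives $s_S=P_{h_j,\rho}(a)$, whatever $r$ is. Let $v^+$ be the entry of phase $j+1$ whose tape is $z_S$ with $w_{j+1}$ overwritten by $s_S$.

Only branches with $\mu\ge\tau$ meet $X$. Fix one, and let $v_t:=(\mathrm{main}(j,\mu,t,s_t),z_t)$. A network copy meets the rest of $\Gamma$ only in its source and through the edge leaving its sink. It therefore links two main vertices only if it conducts. By Lemma 4 this requires $b=a_{i(t)}$ in step $t$. As the maps $\pi^b_{j,t}$ are bijections, $v_t$ can be linked only to $v_{t-1}$ and $v_{t+1}$.

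Thus the main vertices of this branch in $X$ are among $v_0,\dots,v_S$, and $X$ enters at most four network copies per step. The only possible exit leads from $v_S$ to $v^+$. This proves (i) and (ii). For $\mu=\tau$ all copies with $b=a_{i(t)}$ conduct, which gives (iii). ∎

### B. The encoding

An edge from $(q,z)$ to $(q',z')$ has $q\ne q'$. It changes at most one cell, whose position depends only on $(q,q')$. We call this its *working cell*, choosing the first cell for edges that never write. The *name* of the edge is $\varepsilon=(q,q',o,o',\sigma)$. Here $o$ and $o'$ are the old and new contents of the working cell, and $\sigma$ is the sum of all other cells. There are polynomially many names. An edge is determined by its name together with either of its two tapes.

Let $\Sigma$ be an alphabet consisting of the control states, the names, a symbol $\sharp$, and *blanks*. We take enough blanks that they form at least a $(1-\delta/10)$-fraction of $\Sigma$ and $|\Sigma|$ is a polynomially bounded power of two. A *word* is a triple $(c,d,z)$ with $c,d\in\Sigma$ and $z$ a tape. Its *registers* are $c$, $d$, and the cells of $z$. Two words are *adjacent* if they differ in exactly one register. Words receive phenotypes as follows.

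- The *layer* consists of the words in which $d$ is blank and $c$ is blank or equals $\mathrm{line}(0,0)$. They have phenotype $x^0$.
- For every edge from $(q,z)$ to $(q',z')$ with name $\varepsilon$, the words $(q,\varepsilon,z)$, $(\varepsilon,\varepsilon,z)$, and $(\varepsilon,\varepsilon,z')$ belong to the *cluster* of $(q,z)$. The word $(q',\varepsilon,z')$ belongs to the cluster of $(q',z')$. Cluster words have the phenotype of their vertex. Those whose first register is a control state are *ports*.
- The words $(\sharp,\sharp,z)$ are mapped onto $\{0,1\}^n$ by reading one bit from each of the first $n$ cells. They only ensure surjectivity, and are adjacent to no layer or cluster word.
- All other words have phenotype $x^\perp$.

*Lemma 7:* The clusters are disjoint. The cluster of $v$ has at most $3\deg(v)$ words and induces a connected graph of diameter at most $5$. Two distinct clusters contain adjacent words if and only if their vertices are adjacent in $\Gamma$. A layer word is adjacent to a cluster word only if $c=\mathrm{line}(0,0)$. In that case it is adjacent to exactly one, the unique port of $(\mathrm{line}(0,0),z)$.

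*Proof:* The second register and the tape of a cluster word determine its edge. The first register then determines its cluster. The ports of a vertex are pairwise adjacent, and every word of its cluster is within two steps of one of them. The four words of an edge form a path in the order listed, where the middle two may coincide. So adjacent vertices have adjacent clusters.

Conversely, take two adjacent cluster words. If they differ in $c$, they come from the same edge. If they differ in $d$, then $c$ cannot be a name, so both are ports of the same vertex. If they differ in a cell, the common checksum $\sigma$ forces it to be the working cell, and again they come from the same edge.

A layer word and a cluster word always differ in $d$, so adjacent ones agree in $c$ and $z$. The last claim follows because entries of phase $0$ have degree one. ∎

We write words in binary using Hamming syndromes, similarly to the code-based representations in [10]. Identify the alphabet of a register with $\mathbb F_2^k$. The register is represented by $2^k-1$ bits indexed by the non-zero vectors, and its value is the sum of the indices of the one-bits. Uniform bits give a uniform value. Every other value is reached by exactly one single-bit flip.

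Let $B$ be the total number of these *active* bits, which is polynomial. We append $m-B$ bits that are ignored, with $m$ chosen below. This defines $g$. To decode a word one reconstructs at most one edge and checks that it exists, which needs at most one evaluation of some $P_{h,\rho}$. So $g$ is computable in polynomial time for efficient plans.

### C. The runtime

*Proof of Theorem 5:* Suppose that the plan solves $f$. We first analyze the *one-bit process*, which flips one uniformly chosen active bit per step and selects like the (1+1) EA. It proposes each adjacent word with probability $1/B$.

*The layer.* With probability at least $1-\delta/5$ the process starts on the layer. From then on $x^\perp$ is rejected by (P1). By Lemma 7 and (P2), the process can leave the layer only to the port of an entry of phase $0$ with $f(x(w_0))>f(x^0)$. From any layer word this is achieved by at most three suitable moves, which set $w_0$, $c$, and $d$. The expected time on the layer is therefore at most $3B^3$.

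Consider the trajectories up to the moment of leaving the layer. Adding a fixed vector to the seed throughout, and adjusting the name in the final port, preserves their probabilities. Hence the seed is uniform at that moment. With probability at least $1-\eta$, all its runs are successful.

*One phase.* Suppose that the process has entered the cluster of an entry as in Lemma 6. Let $A$ be the cluster of $v^+$. Let $Z$ be the cluster of junction $\tau-1$, or $Z=\emptyset$ if $\tau=0$. Let $H$ be the graph induced by $A$, $Z$, and the clusters of the vertices in $X$. By Lemmas 6 and 7, $H$ is connected and has at most $K$ words, for a polynomial $K$ independent of $f$.

Until $A\cup Z$ is hit, all moves within $H$ are accepted and all other moves are rejected. The process is thus the simple random walk on $H$, with an expected waiting time of at most $B$ per move. By Lemma 2(i) it hits $A\cup Z$ in expected time at most $BK^3$.

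To reach $Z$ the walk must pass through the cluster of junction $\tau$. Every word there has distance at most $D$ from $A$, by Lemma 6(iii) and Lemma 7. The line from junction $\tau$ to junction $\tau-1$ has $\Lambda$ edges. Its vertices have degree at most three, so their clusters have at most nine words. This gives $\Lambda$ disjoint cuts of at most $81$ edges each. By Lemma 2(ii), $Z$ is hit before $A$ with probability at most
$$81D/\Lambda\le\delta/(5J).$$
If $A$ is hit first, the next phase begins with the correct history.

*All phases.* The expected time until the process reaches an optimum or one of the failures above occurs is at most $3B^3+JBK^3$. By Markov's inequality, it reaches an optimum within
$$T_0:=\lceil5(3B^3+JBK^3)/\delta\rceil$$
steps with probability at least $1-\eta-3\delta/5$.

*Standard bit mutation.* None of the quantities so far depends on $m$. Set $m:=\lceil5BT_0/\delta\rceil$. Call an iteration of the (1+1) EA *relevant* if it flips an active bit. Other iterations do not change the word.

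Conditioning on the leftmost flipped active bit shows that a relevant iteration flips a second one with probability at most $B/m$. If it flips exactly one, this bit is uniform. So the first $T_0$ relevant iterations can be coupled to agree with the one-bit process, except with probability $\delta/5$. They take at most $mT_0$ iterations in expectation. The claim follows from Markov's inequality with $T:=1+\lceil5mT_0/\delta\rceil$.

Finally, if $x^0$ is optimal, the initial phenotype is optimal with probability at least $1-\delta/5$. Every word has phenotype $x^\perp$ or is adjacent to such a word, namely one with exactly one $\sharp$. So $x^\perp$ is always produced within an expected number of at most $em$ iterations, which settles the case that it is optimal. ∎

## IV. CLIQUES AND MATCHINGS

We first count only fitness evaluations and put no limit on the decoding time.

*Theorem 8:* For all $n$ and $0<\delta<1$ there is an encoding $g$ of length $\mathrm{poly}(n,1/\delta)$ such that, for every packing function $f$ on $n$ bits, the optimization time of the (1+1) EA on $f\circ g$ is at most $\mathrm{poly}(n,1/\delta)$ with probability at least $1-\delta$.

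*Proof:* We define a plan with $x^0=\{1\}$, $x^\perp=[n]$, $J=n$, and $N=\binom n2$. If the conflict graph $C$ is complete or has no edge, then $x^0$ or $x^\perp$ is optimal and Theorem 5 applies. Assume that neither is the case.

Choose $Q\ge\max\{N+2,2^{3\lceil\log_2n\rceil}\}$ and a basis of $\mathbb F$ over $\mathbb F_2$. The first $3\lceil\log_2 n\rceil$ coordinates of a field element name a triple in $[n]^3$, with numbers read modulo $n$. If $w_k$ names $(u_k,v_k,v'_k)$ and $h=(w_0,\dots,w_j)$, put
$$I(h):=\{u_1,\dots,u_j\},\qquad x(h):=I(h)\cup\{v_j,v'_j\}.$$
As an exception, $x(h):=x^\perp$ if $v_j=v'_j$. There is one probe for each pair $\{p,p'\}$. It is $I(h)\cup\{p,p'\}$ if $p,p'\notin I(h)$, and $x^\perp$ otherwise. Conditions (P1) and (P2) hold.

We maintain the following invariant: $I(h_j)$ has $j$ elements and lies in a maximum independent set, and $x(h_j)$ is independent of size $j+2$. This holds for $j=0$ in every run. It implies that no probe is better than $x(h_j)$.

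For $a\in\{0,1\}^N$, let $V_a$ be the union of the pairs with answer $1$. Let $C_a$ be the graph on $V_a$ whose edges are the pairs with answer $0$. A triple is *good* for a graph if it consists of three distinct vertices of one maximum independent set.

Suppose that the invariant holds, that $x(h_j)$ is not optimal, and that $a=a(h_j)$. Every vertex of $V_a$ lies outside $I(h_j)$ and has no conflict with it. Hence $C_a$ is the subgraph of $C$ induced by $V_a$. A maximum independent set containing $I(h_j)$ has at least three further vertices, and all of them lie in $V_a$. Thus
$$\alpha(C_a)=\alpha(C)-j\ge3,$$
and every maximum independent set of $C_a$ completes $I(h_j)$ to one of $C$. So if $w_{j+1}$ names a good triple for $C_a$, the invariant persists and the fitness grows by one.

Let $P_{h,\rho}$ be the multilinear polynomial that maps each $a\in\{0,1\}^N$ to a name of the first good triple for $C_a$, and to $0$ if there is none. Its degree is at most $N$. Every run is successful, and Theorem 5 completes the proof. ∎

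This decoder takes exponential time. A polynomial-time decoder for all conflict graphs would put NP into BPP. For matchings we replace the multilinear polynomial by one that is easy to evaluate.

Call a family of maps between bit strings of polynomial length *algebraic* if one can construct in polynomial time arithmetic circuits over $\mathbb F_2$ that agree with the maps on Boolean inputs and compute polynomials of polynomially bounded degree.

*Lemma 9:* The following maps are algebraic: maps computable in logarithmic space; the map from the coefficients of a square matrix over $\mathbb F_2[Y]$ to the coefficients of its determinant; and compositions of a constant number of algebraic maps.

*Proof:* A logarithmic-space machine computing one output bit has polynomially many configurations. The entries of its transition matrix are affine functions of the input bits. With a unique absorbing accepting configuration, the output bit is an entry of a polynomially large power of this matrix.

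The determinant has division-free circuits constructible in polynomial time [6], and these can be carried out coefficientwise over $\mathbb F_2[Y]$. Each output coefficient has degree at most the dimension of the matrix. Under composition, circuit sizes add and degrees multiply. ∎

*Theorem 10:* For all $n$ and $0<\delta<1$ there is an encoding $g$, depending only on $n$ and $\delta$ and computable deterministically in time $\mathrm{poly}(n,1/\delta)$, with the following property. For every matching function $f$ on $n$ bits, the optimization time of the (1+1) EA on $f\circ g$ is at most $\mathrm{poly}(n,1/\delta)$ with probability at least $1-\delta$. The same statement holds for packing functions of bipartite conflict graphs.

*Proof:* We keep the plan of Theorem 8 and change only the field, the seed, and the polynomial. Both graph classes are closed under taking induced subgraphs, so the graphs $C_a$ that arise belong to the class. We find a good triple by an algebraic map of $a$ and the seed.

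*Recovering a graph from its line graph.* Let $C_a$ be the line graph of a multigraph. Among vertices with the same closed neighborhood keep only the smallest, and call the result $C'$. Then $\alpha(C')=\alpha(C_a)$, so a good triple for $C'$ is good for $C_a$. Parallel edges have the same closed neighborhood. Therefore $C'$ is the line graph of a simple graph.

Components of $C'$ with at most six vertices are recognized by enumeration, and graphs with these line graphs are taken from a fixed table. Any other component comes from a connected simple graph with at least five vertices. There we use the criterion of van Rooij and Wilf [25]: three pairwise adjacent edges share an endpoint if and only if some fourth edge meets an odd number of them.

Indeed, every edge outside a triangle meets zero or two of its edges. For a star with three edges, some edge joins one of its four vertices to a fifth vertex, and this edge meets one or three edges of the star.

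For any two adjacent edges we can thus list all edges at their common endpoint. These sets represent the vertices of degree at least two. Edges lying in fewer than two of the sets receive private endpoints. All tests involve a constant number of indices. So in logarithmic space we obtain a simple graph $G$ with at most $2n$ vertices and line graph $C'$. In the bipartite case we just put $C':=C_a$.

*Reduction to perfect matchings.* Let $U$ be empty or an independent triple of $C'$. Delete $U$ and its neighbors to obtain $C'_U$. The triple $U$ is good exactly if $\alpha(C'_U)=\alpha(C')-3$.

In the line graph case, $\alpha(C'_U)$ is the matching number of $G$ without the endpoints of $U$. In the bipartite case, König's theorem shows that it is the number of vertices of $C'_U$ minus its matching number.

A graph on $n'\ge2k$ vertices has a matching of size $k$ exactly if it has a perfect matching after adding $n'-2k$ vertices joined to all old ones. Padding with disjoint edges, we obtain in logarithmic space $O(n^4)$ graphs on $4n$ vertices. Given $a$ and the information which of these have perfect matchings, a good triple is found in logarithmic space. On inputs outside the graph class these maps may return anything.

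*Testing for perfect matchings.* We use the test of Lovász [21]. The Tutte matrix of a graph is skew-symmetric, with one indeterminate for each edge and zeros elsewhere. Over every field, its determinant is a non-zero polynomial exactly if the graph has a perfect matching.

For each pair of vertices, substitute an independent uniform element of $\mathbb F_2[Y]$ of degree less than $\Delta$. The coefficients are read from the seed, one bit per cell. By the Schwartz–Zippel lemma, a non-zero determinant vanishes with probability at most $4n2^{-\Delta}$. Choose $\Delta=N+O(\log(n/\delta))$ large enough. A union bound then shows that, for all but a $\delta/2$-fraction of the seeds, all tests are correct for all $2^N$ vectors $a$.

*The polynomial.* The whole computation consists of a logarithmic-space map, one round of determinants, and another logarithmic-space map. It is algebraic by Lemma 9, and its circuit does not depend on $\mathbb F$. Now choose a polynomially bounded $Q$ that is large enough to name triples and exceeds the degree by at least two.

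Insert the seed bits as constants, multiply the polynomial for the $k$-th output bit by the $k$-th basis element of $\mathbb F$, and add. This gives $P_{h,\rho}$. Evaluating the circuit over $\mathbb F$ computes it at any point in polynomial time. The plan is efficient and solves $f$ with error $\delta/2$, unless $x^0$ or $x^\perp$ is optimal. We apply Theorem 5 with $\delta/2$. ∎

## V. NEUTRAL MOVES ARE NECESSARY

One might suspect that the decoder does all the work, or that the gain comes from a better neighborhood. We now rule out both explanations.

Consider an algorithm that queries sets of edges. A query is a *record* if it is a matching larger than all matchings queried before. A *record algorithm* learns only whether each query is a record. It may use unlimited memory, computation, and randomness.

Suppose that non-matchings $x$ receive a value $p(x)<0$, where $p$ does not depend on the graph. Examples are $p(x)=-1$ and $p(x)=-|x|$. Then the strict (1+1) EA with any encoding is a record algorithm. Before the first record, all its queries have the known values $p(x)$. From then on it accepts exactly the records.

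*Theorem 11:* Let $\ell:=\lfloor(n/64)^{1/7}\rfloor\ge2$. For every record algorithm there is a bipartite multigraph with $n$ edges on which it finds a maximum matching within $2^\ell$ queries with probability at most $2^{1-\ell}$. In particular, this holds for the strict (1+1) EA with any encoding and any penalty that do not depend on the graph.

*Proof:* Take $\ell$ disjoint paths, each with links $1,\dots,2\ell-1$. Odd links are *rare* and even links are *common*. A random *placement* $\varphi$ puts each of the $n$ edges independently on a link. Each common link has probability $\gamma$ and each rare link has probability $\theta\gamma$, where $\theta:=1/(16\ell^4)$. Normalization gives $\gamma\ge1/(2\ell^2)$.

A matching has at most $\nu:=\ell^2$ edges, with equality exactly if it uses all rare links. Since $n\theta\gamma\ge2\ell$, all rare links are occupied with probability at least $1-\ell^2e^{-2\ell}\ge1/2$.

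Fix the random choices of the algorithm. Call $\varphi$ *solved* if a matching of size $\nu$ occurs among the first $T:=2^\ell$ queries. We map each solved placement to a much more probable one, from which it can be recovered with little extra information.

*Disguising $\ell$ edges.* Let $\varphi$ be solved. For each path consider the first record that uses one of its rare links. We define a set $E$ of $\ell$ edges, a time $t\le T$, and a placement $\varphi'$ that differs from $\varphi$ exactly on $E$.

Suppose first that for some path this record uses all its rare links. Let $t$ be the time of the record and $E$ its $\ell$ edges on that path. Obtain $\varphi'$ by moving each of them to a neighboring common link. No earlier record contains an edge of $E$.

Otherwise, each path has two consecutive rare links of which its first such record uses exactly one. Put the edge used there into $E$, and move it to the common link between the two. The record remains a matching under this move. Let $t$ be the time of the record of size $\nu$.

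In both cases $\mathrm{Prob}(\varphi)=\theta^\ell\,\mathrm{Prob}(\varphi')$, and every edge of $E$ occurs in a record by time $t$. Moreover:

(∗) A record before time $t$ remains a matching if any of its edges that lie in $E$ and in no earlier record are moved to their places under $\varphi'$.

In the first case there are no such edges. In the second case they lie on different paths, and each move was chosen for this very record.

*Recovering $\varphi$.* Given $\varphi'$ and $t$, we simulate the first $t$ queries of the run on $\varphi$. We maintain a placement $\psi$, initially $\varphi'$. A query is a *candidate* if it is made at time $t$, or if it is a matching under $\psi$ that is larger than all previous records. Non-candidates are answered negatively.

At a candidate we receive one *hint* for each of its edges on which $\psi$ and $\varphi$ differ. A hint specifies the number of the candidate, the position of the edge within it, and the direction in which the edge must be moved. After these corrections $\psi$ agrees with $\varphi$ on the candidate, so we can answer correctly.

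By induction, all records are candidates and the simulation is correct. Indeed, the edges of earlier records have already been corrected, so (∗) shows that the next record before time $t$ is a matching under $\psi$. By time $t$ every edge of $E$ has been corrected, and $\psi=\varphi$.

Exactly $\ell$ hints are used. Every candidate is a record or receives a hint, so there are at most $\nu+1+\ell\le2\nu$ candidates. Each has at most $\nu$ edges. A hint therefore has at most $4\nu^2$ possible values, and each $\varphi'$ arises from at most $T(4\nu^2)^\ell$ solved placements. Summing over $\varphi'$ gives
$$\mathrm{Prob}(\varphi\text{ is solved})\le T\,(4\nu^2\theta)^\ell=2^\ell4^{-\ell}=2^{-\ell}.$$

Conditioning on all rare links being occupied at most doubles this probability. Under that condition the maximum matchings have size $\nu$. Averaging over the random choices of the algorithm yields the required multigraph. ∎

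Theorem 10 covers these multigraphs and penalties. So the two selection rules are separated on the same problem, even when each is given its best encoding. Passing to line graphs gives the same lower bound for independent sets and cliques in simple graphs.

## VI. CONCLUSIONS

We have answered the question of [12] for one of the standard hard cases of the (1+1) EA. A single polynomial-time encoding, which knows only the number of edges and the desired error probability, lets it find maximum matchings in all graphs in polynomial time with high probability. For multigraphs and penalties independent of the graph, no encoding achieves this once neutral moves are rejected. Neutral bits can serve as working memory even when they cannot store the instance.

Our upper bounds give expected polynomial time with restarts, but we do not bound the expectation of a single run. The lower bound for matchings uses parallel edges and does not cover penalties that reveal information about the graph. It also leaves open what a non-redundant encoding can do with the ties already present in the problem. The most interesting remaining question is whether a much simpler encoding, such as one that treats each bit separately, can have a similar effect.
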